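# Random-subspace cubic regularisation for nonconvex objectives with sparse, full-rank Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

The Random Subspace Adaptive Cubic Regularisation (R-ARC) method of Shao and Cartis has complexity $\mathcal O(\epsilon^{-3/2})$ under an embedding condition that forces the sketch size to reach the rank of the Hessian. We ask whether sparsity can take the place of low rank. For objectives with Lipschitz gradient and Hessian and a known sparsity graph $G$, we analyse a variant of R-ARC that minimises its models exactly on blocks of at most $l$ coordinates and occasionally takes a run of gradient steps. With the best choice of blocks and for small $\epsilon$, its worst-case number of passes over the variables is of exact order
$$\epsilon^{-3/2}+\eta_G(l)\,\epsilon^{-2},$$
where $\eta_G(l)$ is the least energy of a partition of unity on $G$ with supports of size at most $l$. The constants do not depend on $G$, $l$ or the dimension. On large $D$-dimensional periodic grids, blocks of size of order $\epsilon^{-D/4}$ are therefore necessary and sufficient for this variant to match the full-space method. On expanders, blocks containing half of the variables are not enough. We also bound the complexity without gradient steps, for blocks that are random balls, and show that this bound is sharp on long cycles.

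## 1. Introduction

Cubic regularisation finds a point with gradient norm at most $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations, against $\mathcal O(\epsilon^{-2})$ for gradient descent [3, 10]. Each iteration, however, involves a subproblem in all $d$ variables. Shao and Cartis [14] restrict this subproblem to the row space of a random $l\times d$ matrix. Their method, R-ARC, keeps the order $\epsilon^{-3/2}$ when this matrix embeds the span of the gradient and the Hessian's columns.

Such an embedding needs $l$ to be at least the rank of the Hessian. The alternative mentioned in [14], and developed in [13], is a Hessian with few significant rows. Both conditions exclude the usual kind of sparsity in large-scale optimisation. Time-stepping and discretisation lead to banded or grid-structured Hessians, which are typically nonsingular, and then no sketch with $l<d$ is an embedding.

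This paper determines how large the subspaces must be when the Hessian is sparse but of arbitrary rank. We assume that the sparsity graph is known and that the gradient, as well as the Hessian, is Lipschitz continuous. For every graph and every block size, we give upper and lower bounds for a block variant of R-ARC that agree up to constants at small $\epsilon$. For banded Hessians, blocks of order $\epsilon^{-1/4}$ variables give $\mathcal O(\epsilon^{-3/2})$ passes over the variables, however large $d$ is. The lower bounds concern methods built from model-minimising steps and gradient steps. They do not cover momentum or over-relaxation.

Our analysis cuts a full-space step into random local pieces, and a duality argument shows that the resulting loss is unavoidable. The difficulty singled out in [14], that of controlling the gradient at the next iterate, also appears here: a block step leaves a large gradient on the block's boundary. Occasional gradient steps remove it. Without them, random windows on a long cycle need mean length of order $\epsilon^{-1/2}$.

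Sections 2–4 present the algorithm and the results. All proofs are in the appendix.

## 2. R-ARC with block subsampling and smoothing

Norms are Euclidean or spectral unless marked otherwise, and $|H|$ is the entrywise absolute value of a matrix $H$. Let $G$ be a graph on $\{1,\dots,d\}$ with edge set $E\neq\emptyset$. A symmetric matrix has *pattern* $G$ if its off-diagonal entries vanish outside $E$.

Given $L_g,L_H,\Delta>0$, let $\mathcal F_G$ consist of the twice continuously differentiable $f:\mathbb R^d\to\mathbb R$ whose Hessians have pattern $G$ and which satisfy, for all $x,y$,
$$\big\|\,|\nabla^2f(x)|\,\big\|\le L_g,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le L_H\|x-y\|,\qquad f(0)-\inf f\le\Delta .$$
The first condition makes the gradient $L_g$-Lipschitz. Conversely, if each row of the Hessian has at most $\nu$ nonzeros, an $L$-Lipschitz gradient gives this condition with $L_g=\sqrt\nu L$.

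---

**Algorithm 1** R-ARC with smoothing

**Initialisation.** Choose a distribution $\mathcal S$ of sketching matrices, constants $\theta,\gamma_1\in(0,1)$, $\gamma_2=\gamma_1^{-c}$ with $c\in\mathbb N^+$, and $\alpha_{\max}>0$. Choose a smoothing probability $\omega\in[0,1/2]$ and a length $T\in\mathbb N^+$. Set $x_0=0$ and $\alpha=\alpha_{\max}$. For $k=0,1,\dots$:

**1. Smooth, or draw a subspace.** With probability $\omega$, set $y_0=x_k$, compute $y_{j+1}=y_j-\nabla f(y_j)/L_g$ for $j<T$, and end the iteration with $x_{k+1}=y_T$. Otherwise draw $S_k$ from $\mathcal S$. These choices are independent of the past.

**2. Compute a trial step.** Let $q_k(s)=\nabla f(x_k)^Ts+\frac12s^T\nabla^2f(x_k)s$. Find a global minimiser $s_k$ of
$$q_k(s)+\frac{\|s\|^3}{3\alpha}\quad\text{over }s\in\operatorname{range}(S_k^T).\tag{1}$$

**3. Test the step and update $\alpha$.** If $f(x_k)-f(x_k+s_k)\ge-\theta q_k(s_k)$, set $x_{k+1}=x_k+s_k$ and replace $\alpha$ by $\min\{\alpha_{\max},\gamma_2\alpha\}$. Otherwise replace $\alpha$ by $\gamma_1\alpha$ and repeat Step 2 with the same $S_k$.

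---

**Remark 1** *For $\omega=0$, this is the method of [14] with exact subproblem solutions and with the sketch retained after a rejected step. Since $-q_k(s_k)\ge\|s_k\|^3/(3\alpha)$ and the Taylor error is at most $L_H\|s_k\|^3/6$, the test succeeds whenever $\alpha\le2(1-\theta)/L_H$. Hence $\alpha$ never falls below*
$$\alpha_{\min}=\min\{\alpha_{\max},\,2\gamma_1(1-\theta)/L_H\},$$
*and $N$ iterations contain at most $(c+1)N+\log_{1/\gamma_1}(\alpha_{\max}/\alpha_{\min})$ trial steps.*

Let $N_\epsilon$ be the number of iterations needed to generate a point, $x_k$ or $y_j$, with gradient norm at most $\epsilon$.

Except in Theorem 8, $S_k$ subsamples a nonempty *block* $J_k$ of coordinates. Let $n_i$ count the updates of coordinate $i$ in the first $N_\epsilon$ iterations. A block step contributes one for each $i\in J_k$, and a smoothing iteration contributes $T$ for every $i$. The *number of passes* is
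$$W_\epsilon=\max_i\mathbb E\,n_i .$$
Thus gradient steps are charged in full, and one full-space cubic step is one pass.

## 3. Worst-case complexity for an arbitrary sparsity graph

The complexity is governed by the following property of $G$.

**Definition 2** *An $l$-partition of unity is a finite family of nonnegative vectors $\chi^a\in\mathbb R^d$, each with at most $l$ nonzero entries, such that $\sum_a(\chi^a_i)^2=1$ for all $i$. Its energy is*
$$\max_{ij\in E}\sum_a(\chi_i^a-\chi_j^a)^2 .$$
*The least energy of an $l$-partition of unity is denoted by $\eta_G(l)$.*

The minimum is attained because the matrices $\sum_a\chi^a(\chi^a)^T$ form a compact set. Always $\eta_G(l)\le2$.

**Definition 3** *The level-set sketch of a partition of unity draws $(a,t)$ uniformly from $\{(a,t):0<t<\|\chi^a\|_\infty^2\}$ and subsamples the block $J=\{i:(\chi_i^a)^2>t\}$.*

This block has at most $l$ elements. Every coordinate belongs to it with the same probability $p=1/\sum_a\|\chi^a\|_\infty^2$.

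**Theorem 4** *Let $f\in\mathcal F_G$ and $\epsilon>0$. Run Algorithm 1 with the level-set sketch of a partition of unity of energy at most $\eta$, and with*
$$\omega=\frac p{2T},\qquad T\ge\frac{L_g}\lambda,\qquad\text{where }\lambda=8\eta L_g+\sqrt{8\epsilon/\alpha_{\min}} .$$
*Let $U=11\lambda\Delta/(\theta\epsilon^2)+2T$. Then $\mathbb E N_\epsilon\le U/p$, $W_\epsilon\le3U/2$, and*
$$\mathbb P\big(N_\epsilon\le j\lceil2U/p\rceil\big)\ge1-2^{-j}\qquad(j\in\mathbb N).$$

**Theorem 5** *Let $\epsilon^2\le L_g\Delta/8$ and $\epsilon\le\alpha_{\max}L_g^2/2$. In Algorithm 1, let the smoothing iterations and the blocks, of size at most $l$, be chosen by any rule, which may depend on $f$ and on the past. Then, for some convex quadratic $f\in\mathcal F_G$,*
$$W_\epsilon\ge\max\left\{\frac{\Delta}{6\sqrt{\alpha_{\max}}\,\epsilon^{3/2}},\ \frac{\eta_G(l)L_g\Delta}{1536\,\epsilon^2}\right\}.$$

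To compare these bounds, take $\alpha_{\max}$ to be a fixed multiple of $1/L_H$, and take $T=\lceil L_g/\lambda\rceil$. Then $T=\mathcal O(\epsilon^{-1/2})$ contributes a lower-order term. For all $\epsilon$ below a threshold independent of $G$, $l$ and $d$, the best worst-case number of passes is
$$\Theta\left(\frac{\sqrt{L_H}\,\Delta}{\epsilon^{3/2}}+\frac{\eta_G(l)L_g\Delta}{\epsilon^2}\right).\tag{2}$$
The constants depend only on $\theta$, $\gamma_1$ and $\alpha_{\max}L_H$.

Two consequences follow. The full-space order is attained exactly when $\eta_G(l)=\mathcal O(\sqrt{L_H\epsilon}/L_g)$. Also, blocks drawn with knowledge of $G$ alone need, up to a constant, no more passes in the worst case than blocks chosen with full knowledge of $f$.

Smoothing can be omitted if the blocks have random radii. The *ball sketch* with mean radius $R\ge1$ subsamples the vertices within graph distance $\rho$ of a uniformly chosen vertex. Here $\rho$ is drawn independently, with $\mathbb P(\rho=j)=R^j/(R+1)^{j+1}$ for $j\ge0$.

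**Theorem 6** *Let $f\in\mathcal F_G$ and $\epsilon>0$. Run Algorithm 1 with $\omega=0$ and the ball sketch, and let $p=\min_i\mathbb P(i\in J)$. Then*
$$p\,\mathbb E N_\epsilon\le C\left(\frac{\Delta}{\sqrt{\alpha_{\min}}\,\epsilon^{3/2}}+\frac{L_g\Delta}{R\,\epsilon^2}\right)+2\log\left(1+\frac{2L_g\Delta}{\epsilon^2}\right),$$
*where $C$ depends only on $\theta$, $\gamma_1$ and $\alpha_{\max}/\alpha_{\min}$.*

## 4. R-ARC on grids and expanders

Let $\mathbb Z_n^D$, with $n\ge3$, be the periodic nearest-neighbour grid on $d=n^D$ vertices.

**Lemma 7** *Let $l\le d/2$.*

*(i) For $G=\mathbb Z_n^D$,*
$$\frac8{9D}(2l)^{-2/D}\le\eta_G(l)\le\pi^2l^{-2/D}.$$
*The upper bound is achieved by an explicit partition with $p\ge2^{-D}l/d$. If all vertices within grid distance $h$ are joined, this partition has energy at most $\pi^2h^2l^{-2/D}$.*

*(ii) If $G$ is regular and its normalised Laplacian has second smallest eigenvalue $\lambda_2$, then $\eta_G(l)\ge\lambda_2$.*

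On a grid of fixed dimension $D$, with the parameters used in (2), Theorem 4 therefore gives
$$\mathbb E N_\epsilon=\mathcal O\left(\frac dl\left[\frac{\sqrt{L_H}\,\Delta}{\epsilon^{3/2}}+\frac{L_g\Delta}{l^{2/D}\epsilon^2}\right]\right).\tag{3}$$
On large grids, the critical block size is of order $(L_g^2/(L_H\epsilon))^{D/4}$, independently of $d$. For Hessians of half-bandwidth $h$, a size of order $h(L_g^2/(L_H\epsilon))^{1/4}$ suffices.

Sparsity alone is not enough, however. On 3-regular expanders, each Hessian row has at most four nonzeros, yet blocks of size $d/2$ still need $\Omega(\epsilon^{-2})$ passes.

One might hope to improve (3) by using Gaussian or countsketch matrices, or coarse-grid subspaces. The next result shows that its second term can be improved by at most a logarithmic power.

**Theorem 8** *Let $G=\mathbb Z_n^D$ and $\epsilon^2\le L_g\Delta/8$. Let $\mathcal S$ be any distribution, not depending on $f$, of matrices with at most $l$ rows, and let $\omega T\le l/d$. Suppose that $N\in\mathbb N^+$ and $m=16l+128\log(4N)$ satisfy*
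$$m\le d,\qquad N\le\frac dl\cdot\frac{L_g\Delta}{1536\,D\,m^{2/D}\epsilon^2}.$$
*Then Algorithm 1 has $\mathbb P(N_\epsilon>N)\ge1/2$ for some convex quadratic $f\in\mathcal F_G$.*

The condition on $\omega T$ limits smoothing to $l$ partial derivatives per iteration on average. It holds in Theorem 4.

Finally, the factor $1/R$ in Theorem 6 is sharp, although smoothing gives $1/l^2$ on the cycle.

**Theorem 9** *There is an absolute constant $c_0>0$ with the following property. Fix the problem constants, the algorithm parameters with $\omega=0$, an integer $R\ge1$, and $\epsilon$ with $\epsilon^2\le c_0L_g\Delta/R$. Let $G=\mathbb Z_d$, where $d$ is a sufficiently large multiple of $R$. Then, for some convex quadratic $f\in\mathcal F_G$, Algorithm 1 with the ball sketch satisfies*
$$\mathbb P\left(pN_\epsilon\ge\frac{c_0L_g\Delta}{R\,\epsilon^2}\right)\ge\frac12 .$$

**Comparison with related work** The $\mathcal O(\epsilon^{-3/2})$ bounds for R-ARC in [4, 13, 14] reduce the dimension when the Hessian has low rank or few significant rows. For general objectives and uniformly sampled blocks, Zhao, Lucchi and Doikov [19] obtain an iteration bound of order
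$$(d/l)^{3/2}\epsilon^{-3/2}+d^{1/2}(1-l^2/d^2)^{1/2}(d/l)^2\epsilon^{-2}.$$
For grid-structured Hessians, (3) improves both terms. Its second term is negligible already at a block size independent of $d$.

For the full gradient, the block cubic methods in [1] and [5] have bounds $\mathcal O(\epsilon^{-3})$ and $\mathcal O(\epsilon^{-2})$ respectively. The general $\mathcal O(\epsilon^{-3/2})$ result in [8] ties $l/d$ to $\epsilon$, and its gradient guarantee carries a power of $d/l$. Graph structure is used to choose blocks in [6, 11]. Rates in terms of the overlap are given for positive definite problems in [15]. We know of no earlier result that determines the nonconvex complexity from the sparsity graph.

Several ideas in our proofs have earlier sources. Lemma 10 adapts the IMS localisation formula [16] and the stable decompositions of Schwarz methods [7, 17]. For graph families of bounded degree, uniform decay of $\eta_G(l)$ is a form of Yu's property A [18]. Lemma 11 is a finite, quantitative relative of Sako's theorem that property A is equivalent to operator norm localisation [12]. Geometrically distributed radii come from graph decomposition [9].

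## 5. Conclusion

Sparsity can replace low rank in random-subspace cubic regularisation, to an extent measured by $\eta_G(l)$. For Algorithm 1 with coordinate blocks, this quantity determines the worst-case number of passes on every graph, up to constants and for small $\epsilon$. We have not determined the best sketch in the absence of smoothing, nor whether Theorem 8 extends beyond grids.

## Appendix A. Proofs of the upper bounds

Fix an iterate $x$ with gradient $g$ and Hessian $H$, and let $q(s)=g^Ts+\frac12s^THs$. Let $\Phi_\alpha(J)\ge0$ be minus the minimum of (1) over vectors supported in $J$. It is nondecreasing in both $\alpha$ and $J$. A step $s$ accepted with parameter $\alpha$ decreases $f$ by an amount
$$\delta\ge\theta\left(\Phi_\alpha(J)+\frac{\|s\|^3}{3\alpha}\right)\ge\theta\,\Phi_{\alpha_{\min}}(J).\tag{4}$$

**Lemma 10** *For the level-set sketch of a partition of energy at most $\eta$, and for all $v\in\mathbb R^d$ and $\alpha>0$,*
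$$\mathbb E\,\Phi_\alpha(J)\ge\frac{3p}4\left(-q(v)-\eta L_g\|v\|^2-\frac{\|v\|^3}{2\alpha}\right).$$

**Proof** Put $\psi_i=1-t/(\chi_i^a)^2$ for $i\in J$, and $\psi_i=0$ otherwise. Integrating in $t$ and summing over $a$ gives $\mathbb E\psi_i=p/2$ and $\mathbb E\psi_i^2=p/3$.

Fix $a$, and suppose that $X=(\chi_i^a)^2\ge Y=(\chi_j^a)^2$ with $X>0$. Then $\int\psi_i\psi_j\,dt=Y/2-Y^2/(6X)$, so
$$\int(\psi_i-\psi_j)^2\,dt=\frac{(X-Y)^2}{3X}\le\frac43(\chi_i^a-\chi_j^a)^2 .$$
Hence, if $i=j$ or $ij\in E$, we have $\mathbb E\psi_i\psi_j=\frac p3(1-e_{ij})$ with $0\le e_{ij}\le2\eta$.

The vector $s$ with entries $s_i=\frac32\psi_iv_i$ is supported in $J$. Since $H$ has pattern $G$,
$$\mathbb E\,q(s)=\frac{3p}4\Big(q(v)-\frac12\sum_{i,j:\,H_{ij}\neq0}e_{ij}H_{ij}v_iv_j\Big)\le\frac{3p}4\big(q(v)+\eta L_g\|v\|^2\big).$$
Moreover, $\mathbb E\|s\|^3\le\frac32\|v\|\,\mathbb E\|s\|^2=\frac{9p}8\|v\|^3$. The claim follows from $\Phi_\alpha(J)\ge-q(s)-\|s\|^3/(3\alpha)$. ∎

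**Proof of Theorem 4** Call $x$ *terminal* if smoothing from $x$ would produce some $y_j$ with $\|\nabla f(y_j)\|\le\epsilon$. An iteration $k<N_\epsilon$ at a terminal point is the last one with conditional probability at least $\omega$. The expected number of such iterations is therefore at most $1/\omega=2T/p$.

Suppose that $x$ is not terminal. The polygonal path through $y_0,\dots,y_T$ then has length greater than $T\epsilon/L_g\ge r$, where $r=\epsilon/\lambda$. For $0\le t\le\|\nabla f(y_j)\|/L_g$, the Lipschitz continuity of the gradient gives
$$f\left(y_j-t\frac{\nabla f(y_j)}{\|\nabla f(y_j)\|}\right)\le f(y_j)-\frac t2\|\nabla f(y_j)\|\le f(y_j)-\frac{t\epsilon}2 .$$
The point $x+v$ at arc length $r$ along the path thus satisfies $\|v\|\le r$ and $f(x)-f(x+v)\ge\epsilon r/2$. As $L_H\le2/\alpha_{\min}$, Taylor's theorem gives $-q(v)\ge\epsilon r/2-r^3/(3\alpha_{\min})$. By Lemma 10,
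$$\mathbb E\,\Phi_{\alpha_{\min}}(J)\ge\frac{3p}4\left(\frac{\epsilon r}2-\eta L_gr^2-\frac{r^3}{\alpha_{\min}}\right)\ge\frac{3p\,\epsilon r}{16},$$
because the definition of $\lambda$ makes each subtracted term at most $\epsilon r/8$.

A block step is taken with probability at least $1/2$. By (4), the expected decrease at $x$ is therefore at least $3\theta p\epsilon^2/(32\lambda)$. No iteration increases $f$, so the expected number of non-terminal iterations is at most $32\lambda\Delta/(3\theta p\epsilon^2)$. Hence $\mathbb EN_\epsilon\le U/p$.

Wald's identity gives $\mathbb En_i\le(p+\omega T)\,\mathbb EN_\epsilon\le3U/2$. The bound on $\mathbb EN_\epsilon$ also holds when the algorithm starts from any state that it can reach. By Markov's inequality, each further $\lceil2U/p\rceil$ iterations therefore succeed with conditional probability at least $1/2$. ∎

**Proof of Theorem 6** Throughout, $C$ denotes constants depending only on $\theta$, $\gamma_1$ and $\alpha_{\max}/\alpha_{\min}$. Let $J^+$ be the ball $J$ with its radius increased by one. Let $s$, $\alpha$ and $\delta$ refer to the accepted step, and put $\Gamma=\Phi_\alpha(J^+)-\Phi_\alpha(J)\ge0$. Expectations are conditional on the past.

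*Enlarging the ball gains little.* We have $\mathbb P(\rho=j-1)=(1+1/R)\,\mathbb P(\rho=j)$ for $j\ge1$. For each fixed $\alpha'$, this gives
$$\mathbb E\big[\Phi_{\alpha'}(J^+)-\Phi_{\alpha'}(J)\big]\le R^{-1}\,\mathbb E\,\Phi_{\alpha'}(J).$$
A global minimiser $s'$ for the parameter $\alpha'\ge\alpha_{\min}$ has $g^Ts'\le0$, by comparison with $-s'$. Inserting $(\alpha_{\min}/\alpha')s'$ into the model with parameter $\alpha_{\min}$ then shows that $\Phi_{\alpha'}(J)\le(\alpha'/\alpha_{\min})^2\Phi_{\alpha_{\min}}(J)$. Summing over all possible values $\alpha'=\alpha_{\max}\gamma_1^j\ge\alpha_{\min}$, and using (4), we obtain
$$\mathbb E\,\Gamma\le CR^{-1}\,\mathbb E\,\delta.\tag{5}$$

*The gain controls the boundary gradient.* Let $\beta$ be the part of $g+Hs$ supported in $J^+\setminus J$, and suppose that $\beta\ne0$. Evaluate the model at $s-z\beta/\|\beta\|$ for $z>0$. Since $\beta\perp s$ and $(a^2+z^2)^{3/2}-a^3\le\frac32z^2(a+z)$ for $a\ge0$,
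$$\Gamma\ge z\|\beta\|-\frac{z^2}2\left(L_g+\frac{\|s\|+z}\alpha\right).$$
In particular $\Gamma>0$. The choice $z=\min\{(\Gamma/L_g)^{1/2},(\alpha\Gamma)^{1/3}\}$ yields
$$\|\beta\|\le\tfrac32\sqrt{L_g\Gamma}+2\alpha^{-1/3}\Gamma^{2/3}+\|s\|^2/\alpha,$$
which also holds when $\beta=0$.

On $J$, stationarity gives $g+Hs=-\|s\|s/\alpha$. The new gradient $g^+$ differs from $g+Hs$ by at most $\|s\|^2/\alpha_{\min}$ in norm, and it equals $g$ outside $J^+$. By (4), $\|s\|^3\le C\alpha_{\min}\delta$. Therefore
$$\|g^+\|^2\le\|g\|^2-\|g_J\|^2+5L_g\Gamma+C\alpha_{\min}^{-2/3}(\Gamma+\delta)^{4/3}.$$

*Summation.* Let $\Lambda(g)=\log(1+\|g\|^2/\epsilon^2)$. For $t\ge0$, the function $\log(1+t)$ is subadditive and is at most $\min\{t,\frac43t^{3/4}\}$. Consequently
$$\Lambda(g^+)-\Lambda(g)\le-\frac{\|g_J\|^2}{\epsilon^2+\|g\|^2}+\frac{5L_g\Gamma}{\epsilon^2}+\frac{C(\Gamma+\delta)}{\sqrt{\alpha_{\min}}\,\epsilon^{3/2}}.$$
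When $\|g\|>\epsilon$, the first term has expectation at most $-p/2$. Apply (5), sum over $k<\min\{N,N_\epsilon\}$, and let $N\to\infty$. The result follows because $\Lambda\ge0$, the decreases sum to at most $\Delta$, and $\|\nabla f(0)\|^2\le2L_g\Delta$. ∎

## Appendix B. Proof of the lower bound for arbitrary graphs

Call a vector *$l$-sparse* if it has at most $l$ nonzero entries.

**Lemma 11** *If $\eta=\eta_G(l)>0$, there is a singular matrix $M\succeq0$ with pattern $G$ and $\||M|\|\le1$ such that $s^TMs\ge\eta\|s\|^2/24$ for all $l$-sparse $s$.*

**Proof** Let $\mathcal C$ be the convex cone of finite sums $K=\sum_a\xi^a(\xi^a)^T$ with each $\xi^a$ $l$-sparse. We first show that
$$\max_{ij\in E}\Big(K_{ii}+K_{jj}-2K_{ij}+|1-K_{ii}|+|1-K_{jj}|\Big)\ge\eta/3\qquad(K\in\mathcal C).\tag{6}$$

Put $z_i=(|\xi_i^a|)_a$ and $\hat z_i=z_i/\|z_i\|$. If $z_i=0$, add a new index $a$, used by vertex $i$ alone, and let $\hat z_i$ be the corresponding unit vector. Then $\chi_i^a=(\hat z_i)_a$ defines an $l$-partition of unity, so $\|\hat z_i-\hat z_j\|^2\ge\eta$ on some edge. We also have
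$$\|z_i-z_j\|^2\le K_{ii}+K_{jj}-2K_{ij},\qquad\|\hat z_i-z_i\|^2=(1-\sqrt{K_{ii}})^2\le|1-K_{ii}|.$$
The triangle and Cauchy–Schwarz inequalities now give (6).

The left side of (6) is a maximum of finitely many affine functions of $K$, each indexed by an edge and two signs. Their joint image of $\mathcal C$ is convex, and it misses the open orthant in which all coordinates are below $\eta/3$. By separation, some convex combination of these functions is at least $\eta/3$ throughout $\mathcal C$.

Thus there are edge weights $w_{ij}\ge0$ summing to one, and numbers $\nu_i$ with $|\nu_i|\le w_i:=\sum_{j:\,ij\in E}w_{ij}$, such that
$$\sum_{ij\in E}w_{ij}(K_{ii}+K_{jj}-2K_{ij})+\sum_i\nu_i(1-K_{ii})\ge\eta/3\qquad(K\in\mathcal C).$$
Taking $K=0$ gives $\sum_i\nu_i\ge\eta/3$. Taking $K=t\xi\xi^T$ with $t\to\infty$ shows that
$$Q(\xi)=\sum_{ij\in E}w_{ij}(\xi_i-\xi_j)^2-\sum_i\nu_i\xi_i^2$$
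is nonnegative on $l$-sparse vectors.

Write $Q(\xi)=y^TBy$ with $y_i=\sqrt{w_i}\,\xi_i$, giving $B$ zero rows and columns where $w_i=0$. The diagonal entries of $B$ lie in $[0,2]$. Its off-diagonal part is minus a normalised adjacency matrix, which has norm at most one.

At $\xi=\mathbf 1$ we have $\|y\|^2=2$ and $Q\le-\eta/3$. Hence $\lambda_{\min}(B)=-\tau$ for some $\tau\in[\eta/6,1]$. The matrix $M=(B+\tau I)/4$ has the stated properties. ∎

All our hard instances have the same form. Let $M\succeq0$ have pattern $G$, with $\||M|\|\le1$ and $Mu=0$ for a unit vector $u$. Set
$$f(x)=\frac{L_g}4x^TMx+\frac\mu2\|x\|^2-b^Tx,\qquad\gamma=u^Tb>0,\qquad\mu=\frac{\gamma^2}\Delta.\tag{7}$$
This function belongs to $\mathcal F_G$ if $\mu\le L_g/2$ and $\min f\ge-\Delta$. Both conditions hold when $b=2\epsilon u$ and $\epsilon^2\le L_g\Delta/8$.

On a quadratic, every trial step is accepted, so $\alpha=\alpha_{\max}$. A subspace step satisfies $g^Ts+s^THs+\|s\|^3/\alpha_{\max}=0$. The decrease $\delta$ produced by a step $s$ therefore obeys
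$$\delta\ge\frac{L_g}4s^TMs+\frac{\|s\|^3}{\alpha_{\max}}\quad\text{(subspace step)},\qquad\delta\ge\frac{L_g}2\|s\|^2\quad\text{(gradient step)}.\tag{8}$$

**Lemma 12** *Let $f\in\mathcal F_G$ have the form (7). Suppose that $x$ is reached from $0$ by steps $s_j$ with decreases $\delta_j\ge0$, and that $(u^Ts_j)^2\le c_j\delta_j$ with $c_j\ge0$. If $u^T\nabla f(x)\ge-\gamma/2$, then $\sum_jc_j\ge\Delta/(4\gamma^2)$.*

**Proof** Since $u^T\nabla f(x)=\mu u^Tx-\gamma$, we have
$$\frac\Delta{2\gamma}\le u^Tx\le\sum_j\sqrt{c_j\delta_j}\le\Big(\Delta\sum_jc_j\Big)^{1/2}.\qquad∎$$

**Proof of Theorem 5** We may assume that $N_\epsilon$ is almost surely finite, since otherwise $W_\epsilon=\infty$. We use two instances of (7), both with $b=2\epsilon u$.

If $\eta=\eta_G(l)>0$, take $M$ from Lemma 11. By (8), every step has $\delta\ge\eta L_g\|s\|^2/96$. Lemma 12 thus applies with $c_j=96\|u_{J_j}\|^2/(\eta L_g)$, where $J_j$ contains all coordinates for a gradient step. It gives
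$$\sum_iu_i^2n_i\ge\frac{\eta L_g\Delta}{1536\,\epsilon^2}.$$
Taking expectations proves the second bound.

For the first bound, take $M=0$ and $u=e_1$. All steps are along $e_1$, and the first partial derivative stays in $[-2\epsilon,0]$. A block step has length at most $\sqrt{2\epsilon\alpha_{\max}}$. So does a gradient step, because $2\epsilon/L_g\le\sqrt{2\epsilon\alpha_{\max}}$. The first coordinate must reach $\Delta/(4\epsilon)$, and hence $n_1\ge\Delta/(4\sqrt{2\alpha_{\max}}\,\epsilon^{3/2})$. ∎

## Appendix C. Proofs for grids and expanders

Let $\mathcal L$ be the graph Laplacian, so that $s^T\mathcal Ls=\sum_{ij\in E}(s_i-s_j)^2$. On $\mathbb Z_n^D$, put $M_0=\mathcal L/(4D)$. Then $\||M_0|\|=1$. The eigenvalues of $M_0$, indexed by integer frequencies $k\in(-n/2,n/2]^D$, are
$$\frac1D\sum_{a=1}^D\sin^2(\pi k_a/n)\ge\frac{4\|k\|_\infty^2}{Dn^2}.$$

For $1\le m\le d$, let $P$ be the orthogonal projection onto the frequencies with $\|k\|_\infty<t:=n/(3m^{1/D})$. Its rank is at most $\max\{1,(3t)^D\}=d/m$, and its diagonal is constant. Hence
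$$P_{ii}\le\frac1m,\qquad M_0\succeq\frac4{9Dm^{2/D}}(I-P).\tag{9}$$

**Proof of Lemma 7** (i) Let $w=\lfloor l^{1/D}\rfloor<n$. Define $\phi(j)=\sqrt{2/(w+1)}\sin(\pi j/(w+1))$ for $1\le j\le w$, and $\phi(j)=0$ elsewhere on $\mathbb Z_n$. Then
$$\sum_j\phi(j)^2=1,\qquad\sum_j(\phi(j+1)-\phi(j))^2=2-2\cos\frac\pi{w+1}\le\frac{\pi^2}{(w+1)^2}.$$
The $d$ translates of $\phi^{\otimes D}$ form an $l$-partition of unity with this energy, and $1/p\le d\,(2/(w+1))^D$. Since $(w+1)^D>l$, the upper bound on $\eta_G(l)$ and the bound on $p$ follow. The statement for distance $h$ is the triangle inequality for the vectors $(\chi_i^a)_a$.

For the lower bound, take $m=2l$ in (9). If $\chi$ is supported in $J$ with $|J|\le l$, then $\|P\chi\|^2\le\sum_{i\in J}P_{ii}\|\chi\|^2\le\|\chi\|^2/2$. Thus $\chi^T\mathcal L\chi\ge\frac89(2l)^{-2/D}\|\chi\|^2$. Sum this over a partition, using $\sum_a\|\chi^a\|^2=d$, and divide by $|E|=Dd$.

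(ii) At least half of the squared norm of an $l$-sparse $\chi$ lies orthogonal to $\mathbf 1$. If the degree is $\nu$, this gives $\chi^T\mathcal L\chi\ge\nu\lambda_2\|\chi\|^2/2$. Sum as before and divide by $|E|=\nu d/2$. ∎

**Proof of Theorem 8** Let $\Sigma$ be diagonal with independent uniform signs. Use (7) with
$$M=\Sigma M_0\Sigma,\qquad u=\Sigma\mathbf 1/\sqrt d,\qquad b=2\epsilon u.$$
The smoothing decisions, and the orthogonal projections $\Pi_k$ onto $\operatorname{range}(S_k^T)$, are independent of $\Sigma$.

We use the following consequence of [2, Theorem 6.10]. A convex, $\sigma$-Lipschitz function $F$ of independent variables in $[-1,1]$ satisfies $\mathbb P(F>\mathbb EF+t)\le e^{-t^2/(8\sigma^2)}$ for $t>0$.

For fixed $\Pi_k$, the function $F=\|P\Sigma\Pi_k\|$ is convex in the diagonal of $\Sigma$. It is $m^{-1/2}$-Lipschitz, since $\|P\operatorname{diag}(z)\|_F^2=\sum_iP_{ii}z_i^2$. Moreover,
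$$\mathbb EF^2\le\mathbb E\|P\Sigma\Pi_k\|_F^2=\sum_iP_{ii}(\Pi_k)_{ii}\le l/m\le1/16 .$$
So, with probability at least $1-Ne^{-m/128}\ge3/4$, we have $\|P\Sigma\Pi_k\|\le1/2$ at all subspace iterations $k<N$. On this event, (8) and (9) give $\delta\ge L_g\|s\|^2/(12Dm^{2/D})$ for every step in the first $N$ iterations.

Let $Z$ be the number of gradient steps in these iterations plus the sum of $\|\Pi_ku\|^2$ over their subspace steps. On the same event, Lemma 12 shows that $N_\epsilon\le N$ implies
$$Z\ge\frac{L_g\Delta}{192\,Dm^{2/D}\epsilon^2}\ge\frac{8Nl}d .$$
But $\mathbb EZ\le N(\omega T+l/d)\le2Nl/d$, so this has probability at most $1/4$. Thus $\mathbb P(N_\epsilon>N)\ge1/2$ on average over $\Sigma$, and hence for some fixed $\Sigma$. ∎

**Proof of Theorem 9** Asymptotic notation refers to $d\to\infty$, with all other parameters fixed. For large $d$, we have $p=\mathbb E|J|/d\ge R/d$. Also $\mathbb E|J|^3\le C_1R^3$ for an absolute constant $C_1$.

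*The instance.* Let $K_0\subset\mathbb Z_d$ be the set of multiples of $R$. Use (7) with
$$M=\mathcal L/4,\qquad u=\mathbf 1/\sqrt d,\qquad\gamma=7\epsilon/\sqrt R,\qquad b=\gamma R\,\mathbf 1_{K_0}/\sqrt d .$$
The entries of $b-\gamma u$ sum to zero, and their partial sums are at most $\gamma R/\sqrt d$ in absolute value. Summation by parts gives $(b-\gamma u)^Tx\le\gamma R\,(x^T\mathcal Lx)^{1/2}$. Hence $\min f\ge-\Delta/2-4\gamma^2R^2/L_g$, and $f\in\mathcal F_G$ provided $c_0\le1/392$.

*The sum of the gradient entries changes slowly.* Put $N=\lfloor c_0L_g\Delta/(pR\epsilon^2)\rfloor=\mathcal O(d)$. With probability $1-o(1)$, all of the first $N$ blocks are intervals of length at most $\log^2d$. A vector $s$ supported in such an interval $J$ has $\|s\|_\infty^2\le|J|\,s^T\mathcal Ls$. By (8), Lemma 12 therefore applies with $c_j=16|J_j|^3/(dL_g)$. Now
$$\mathbb E\sum_{j<N}c_j\le\frac{16C_1c_0R\Delta}{\epsilon^2},\qquad\text{whereas}\qquad\frac\Delta{4\gamma^2}=\frac{R\Delta}{196\,\epsilon^2}.$$
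For sufficiently small $c_0$, Markov's inequality shows that, with probability at least $3/4-o(1)$,
$$\mathbf 1^T\nabla f(x_k)<-\gamma\sqrt d/2\qquad\text{for all }k\le N.\tag{10}$$

*This sum is carried by few coordinates.* With $J_k^+$ as in the proof of Theorem 6, define $K_{k+1}=(K_k\setminus J_k)\cup(J_k^+\setminus J_k)$. Then
$$|K_{k+1}|\le(1-p)|K_k|+2-\zeta_k,\qquad\zeta_k=|K_k\cap J_k|-p|K_k|.$$
The $\zeta_k$ are martingale differences with variance at most $\mathbb E|J|^2$. Iterating the inequality and summing by parts gives, for $k\le N$,
$$|K_k|\le\frac dR+\frac2p+2\max_{j<N}\Big|\sum_{i\le j}\zeta_i\Big| .$$
By Kolmogorov's maximal inequality, $|K_k|\le4d/R$ for all $k\le N$, with probability $1-o(1)$.

If $i\notin K_k$, then $\partial_if(x_k)$ either has its initial value zero, or equals $-\|s_j\|(s_j)_i/\alpha_{\max}$, where $J_j$ is the last block that contained $i$. By (8), $\sum_j\|s_j\|^3\le\alpha_{\max}\Delta$. On the event that the blocks are short, it follows that
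$$\sum_{i\notin K_k}|\partial_if(x_k)|^{3/2}\le\alpha_{\max}^{-1/2}\Delta\log^2d .$$
Hölder's inequality then gives $\sum_{i\notin K_k}|\partial_if(x_k)|=\mathcal O(d^{1/3}\log^{4/3}d)=o(\sqrt d)$.

Combine these estimates with (10) and the Cauchy–Schwarz inequality on $K_k$. For large $d$, with probability at least $1/2$,
$$\|\nabla f(x_k)\|\ge\frac{\gamma\sqrt d/3}{\sqrt{4d/R}}=\frac{7\epsilon}6\qquad\text{for all }k\le N.$$
On this event $N_\epsilon\ge N+1$, which proves the theorem. ∎
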